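\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\fh}{\mathbf{h}}
\newcommand{\fH}{\mathbf{H}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\CI}{\mathbb{C}_{\rm I}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Identification for Worst-Case ISI Gaussian Channels\\ with Sub-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
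\maketitle

\begin{abstract}
We determine asymptotically how much inter-symbol interference of sub-linear length can harm deterministic identification over a peak-limited Gaussian channel whose impulse response is known at both ends. Let $n$ be the codeword length and $M^*$ the largest number of identifiable messages. For $2\le K=o(n)$, the minimum of $\ln M^*$ over all $K$-tap responses of unit peak gain is
\[
(1+o(1))\,n(K-1)\ln\cosh\frac{\ln n}{2(K-1)},
\]
and a Dolph--Chebyshev filter attains this value. For responses whose absolute tap values sum to one, we deduce three regimes. If $K=o(\ln n)$, the capacity in the scale $n^{Rn}$ is always $1/2$, even with spectral nulls. If $K\sim c\ln n$, the possible capacities fill the interval $[c\ln\cosh(1/(2c)),1/2]$. If $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, the worst response has $\ln M^*\sim\frac18n^{1-\kappa}\ln^2n$.
\end{abstract}

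\section{Introduction}

A receiver that performs identification \cite{JaJa,AD} holds one message of its own choosing and only has to decide whether that message is the one being sent. This is easier than decoding, so a code can carry many more messages than a transmission code. With randomized encoding their number is doubly exponential in the codeword length $n$ \cite{AD}. This paper concerns deterministic encoding.

For the memoryless Gaussian channel, the best deterministic identification codes have about $n^{Rn}$ codewords \cite{SPBD}. The largest rate $R$, the capacity, was bounded above by $1/2$ in \cite{VDB} and below by $3/8$ with the galaxy codes of \cite{Galaxy}. Colomer, Deppe, Boche and Winter \cite{CDBW} then proved that it equals $1/2$. Huffmann and Boche \cite{HB} obtained the same value for additive Gaussian noise with memory under $p$-norm input constraints. Rate--reliability bounds for linear Gaussian channels are given in \cite{CDBW2}.

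Salariseddigh and Deppe \cite{SD} studied identification under inter-symbol interference (ISI) with a growing number $K=n^\kappa$ of taps. For $\kappa<1/2$ they showed that the capacity lies between $(1-2\kappa)/4$ and $1+\kappa$. They assume that the channel impulse response (CIR) is absolutely summable and that its spectrum is bounded away from zero, and their extension to colored noise \cite{SDcol} keeps both assumptions. They leave open the effect of spectral nulls and the range $\kappa\ge1/2$.

We ask how far such an achievability theorem can be extended. Once the floor on the spectrum is removed, the best guarantee in terms of the length and the size of the CIR is the performance of the worst CIR. Worst-case ISI is a classical subject for the minimum distance in sequence detection \cite{MP,AF,Raj}, but we know of no earlier treatment for identification. We use the model of \cite{SD}, with white noise, a peak constraint and a CIR known at both ends. Writing $M^*$ for the largest code size, we obtain the following.

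\begin{itemize}
\item[] \textbf{Guaranteed Codebook Size:} For $2\le K\le n$, every $K$-tap CIR of unit peak gain satisfies
\[
\ln M^*\ge(1-o(1))\,n(K-1)\ln\cosh\frac{\ln n}{2(K-1)}.
\]
\item[] \textbf{Worst-Case Channel:} For $K=o(n)$, a Dolph--Chebyshev filter with non-negative taps meets this bound up to a factor $1+o(1)$. For $K\le n$ it meets it up to a factor $2+o(1)$.
\item[] \textbf{Memory Threshold:} Let the absolute tap values sum to one, and let $K\le n^\kappa$ with $\kappa<1$ and $K/\ln n\to c$. The capacity is $1/2$ for all CIRs if and only if $c=0$. For $0<c<\infty$ the least capacity is $c\ln\cosh(1/(2c))$. We also find the least capacity under a spectral floor of order $n^{-\mu}$, $0\le\mu\le1/2$.
\item[] \textbf{Scale for Long Memory:} For $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$, the worst-case value of $\ln M^*$ is asymptotic to a constant times $n^{1-\kappa}\ln^2n$. The constant is $1/8$ for CIRs of unit absolute sum and $(1+\kappa)^2/8$ for CIRs of unit energy.
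\end{itemize}

The function $\ln\cosh$ comes from an inequality between the maximum of a polynomial $p$ on the unit circle and the mean of $\ln^+|p|$ (Lemma~\ref{Lem.Poly}). We are not aware of an earlier statement of it. Its closest relatives are Mahler's inequality \cite{Mahler} and the sharp Remez inequalities on the circle in $L^\infty$ \cite{TY} and in $L^p$, $p\ge0$ \cite{GT}. The extremal filter is Dolph's \cite{Dolph}, and the same polynomials are extremal in \cite{TY}.

Our decoder performs one linear test on each of several nested scales. This idea is due to \cite{Galaxy,CDBW}. Those papers build their codes inside a ball, whereas we must work in the image of a cube under a nearly singular filter. We therefore extract the nested structure from an arbitrary packing, using the metric Ramsey theorem of Mendel and Naor \cite{MN} and a pigeonhole step in the manner of Behrend \cite{Behrend}. The converse is a minimum-distance and volume argument, as in \cite{VDB,SD}, applied to an ellipsoid.

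\textbf{Notations:} Logarithms are natural and $\ln^+x=\max\{0,\ln x\}$. Throughout, $\ell=\ln n$. Vectors are columns, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of absolute values. For a function on $[-\pi,\pi]$ we write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. The imaginary unit is $\im$, the Gaussian tail function is $Q$, and $T_N$ is the Chebyshev polynomial of degree $N$, so that $T_N((z+z^{-1})/2)=(z^N+z^{-N})/2$.

\section{System Model and Coding Preliminaries}

\subsection{Discrete-Time Gaussian Channel with ISI}

A $K$-tap CIR is a non-zero vector $\fh=(h_0,\dots,h_{K-1})\in\mathbb R^K$. It may depend on $n$, and individual taps may vanish. We assume $2\le K\le n$ and put
\[
N=K-1,\qquad \bar n=n+N.
\]
An input $\fx\in[-P,P]^n$ produces the output
\[
\mathbf Y=\fH\fx+\fZ\in\mathbb R^{\bar n},\qquad \fZ\sim\mathcal N(\mathbf 0,\sigma^2\fI),
\]
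where $\fH=[h_{t-t'}]$ is the $\bar n\times n$ convolution matrix and $h_k=0$ outside $0\le k\le N$. The spectrum and the \emph{peak gain} of the CIR are
\[
H(\omega)=\sum_{k=0}^Nh_ke^{-\im k\omega},\qquad G(\fh)=\max_\omega|H(\omega)|.
\]
Parseval's identity and the Cauchy--Schwarz inequality give $\|\fH\fx\|\le G(\fh)\|\fx\|$ and
\begin{equation}\label{Eq.Norms}
\|\fh\|\le G(\fh)\le\|\fh\|_1\le\sqrt K\,\|\fh\|.
\end{equation}

\subsection{Identification Coding}

\begin{definition}[Code]
An $(n,M,e_1,e_2)$-code for $\fh$ consists of codewords $\fc_1,\dots,\fc_M\in[-P,P]^n$ and Borel sets $\mathsf D_1,\dots,\mathsf D_M\subseteq\mathbb R^{\bar n}$, which may overlap, such that for all $i$ and all $j\ne i$,
\[
\Pr(\fH\fc_i+\fZ\notin\mathsf D_i)\le e_1,\qquad \Pr(\fH\fc_i+\fZ\in\mathsf D_j)\le e_2.
\]
These are the type I and type II error probabilities. The largest possible $M$ is denoted by $M^*(n,\fh)$.
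\end{definition}

\begin{definition}[Capacity]
The capacity $\CI$ of a sequence of CIRs $\fh^{(n)}$ is the supremum of the rates $R\ge0$ such that, for all $e_1,e_2>0$, we have $M^*(n,\fh^{(n)})\ge n^{Rn}$ for all large $n$.
\end{definition}

\begin{remark}
Since $n^{Rn}=2^{(n\log_2n)R}$, this is the capacity of \cite{SD}. From now on $P,\sigma,e_1,e_2>0$ are fixed, $e_1+e_2<1$, and $n$ is large. Implied constants may depend on parameters declared fixed, but not on $K$ or $\fh$.
\end{remark}

\section{Worst-Case Identification Capacity and Codebook Size}

This section answers two questions.
\begin{itemize}
\item[] \textbf{Guaranteed Number of Messages:} How many messages can be identified over every CIR of a given length and size?
\item[] \textbf{Role of the Spectrum:} For which memory lengths can the spectral floor be removed without loss of capacity, and how much is lost otherwise?
\end{itemize}

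\subsection{Main Results}

The answers are expressed through the function
\[
\Phi(N,\theta)=N\ln\cosh(\theta/N),\qquad\theta\ge0.
\]

\begin{theorem}[Worst-case codebook size]\label{Th.Main}
Fix $\gamma>1$. Let $2\le K\le n$, and let $G>0$ be such that $\theta=\ln(G\sqrt n)$ lies in $[\ell/\gamma,\gamma\ell]$. Put $\delta_n=(\ln\ell)/\ell$.
\begin{enumerate}
\item[(i)] Every $K$-tap CIR of peak gain $G$ satisfies
\[
\ln M^*(n,\fh)\ge(1-O(\delta_n))\,n\,\Phi(N,\theta).
\]
\item[(ii)] There is a $K$-tap CIR with non-negative taps, $h_0h_N\neq0$ and $\|\fh\|_1=G(\fh)=G$, for which
\[
\ln M^*(n,\fh)\le(1+O(\delta_n))\,\bar n\,\Phi(N,\theta).
\]
\end{enumerate}
In particular, if $K=o(n)$, the minimum of $\ln M^*$ over $K$-tap CIRs of peak gain $G$ is $(1+o(1))\,n\Phi(N,\theta)$.
\end{theorem}

For comparison with \cite{SD} we use quantitative forms of its two conditions. A worst case is meaningful only after the size of the CIR has been fixed, so the first condition is a normalization.
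\begin{itemize}
\item \textbf{C1 (Stability):} $\|\fh\|_1=1$.
\item \textbf{C2($\mu$) (Spectral Floor):} $\min_\omega|H(\omega)|\ge\beta n^{-\mu}$, where $\mu\in[0,1/2]$ and $\beta\in(0,1/3]$ are fixed.
\end{itemize}
The spectral condition of \cite{SD} corresponds to $\mu=0$. Define
\[
\psi_c(\mu)=c\ln\cosh(\mu/c)\quad(0<c<\infty),\qquad\psi_0(\mu)=\mu,\qquad\psi_\infty(\mu)=0.
\]

\begin{theorem}[Capacity]\label{Th.Cap}
Let $2\le K\le n^\kappa$ for a fixed $\kappa<1$, and suppose that $K/\ell\to c\in[0,\infty]$.
\begin{enumerate}
\item[(i)] The capacities of sequences of $K$-tap CIRs satisfying \textbf{C1} form exactly the interval $[\psi_c(1/2),\,1/2]$.
\item[(ii)] Among the sequences that also satisfy \textbf{C2($\mu$)}, the least capacity is $\frac12-\mu+\psi_c(\mu)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Long memory]\label{Th.Long}
Let $K=\lfloor n^\kappa\rfloor$ for a fixed $\kappa\in(0,1)$. With minima taken over $K$-tap CIRs,
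\[
\min_{\|\fh\|_1=1}\ln M^*(n,\fh)\sim\frac18\,n^{1-\kappa}\ln^2n,\qquad
\min_{\|\fh\|=1}\ln M^*(n,\fh)\sim\frac{(1+\kappa)^2}8\,n^{1-\kappa}\ln^2n.
\]
\end{theorem}

\begin{proof}
The two parts of Theorem~\ref{Th.Main} are proved in Subsections~\ref{Sec.Ach} and~\ref{Sec.Conv}. Theorems~\ref{Th.Cap} and~\ref{Th.Long} are proved in Subsection~\ref{Sec.Cons}.
\end{proof}

\begin{remark}
Under \textbf{C1}, the theorems distinguish the following cases.
\begin{itemize}
\item \textbf{$K=o(\ln n)$:} The capacity is $1/2$ whatever the spectrum. In particular, the nulls of a fixed CIR cost nothing.
\item \textbf{$K\sim c\ln n$:} The worst-case capacity decreases continuously from $1/2$ to $0$ as $c$ grows. The lower bound $1/4$ of \cite{SD} remains true without the spectral floor exactly for $c\le1/(4\ln y)\approx0.410$, where $y$ is the real root of $y^3=y^2+y+1$.
\item \textbf{$K=\lfloor n^\kappa\rfloor$, $0<\kappa<1$:} Under \textbf{C2($0$)} the capacity is $1/2$, as one expects from \cite{CDBW,HB}. Under \textbf{C2($\mu$)} it can fall to $1/2-\mu$, although the spectrum has no null. Without a floor, the number of messages need not even be exponential in $n$.
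\end{itemize}
\end{remark}

\begin{remark}
At $K=n$ and unit peak gain, Theorem~\ref{Th.Main} places the worst-case value of $\ln M^*$ between $(\frac18-o(1))\ell^2$ and $(\frac14+o(1))\ell^2$. Under \textbf{C1}, however, Theorem~\ref{Th.Long} does not extend to $\kappa=1$. If $K=n$ is a power of two, taps $\pm1/n$ with Rudin--Shapiro signs \cite{Rudin} give $G(\fh)\le\sqrt{2/n}$. All noiseless outputs then have norm at most $\sqrt2P$, so two messages already force $e_1+e_2\ge2Q(\sqrt2P/\sigma)$.
\end{remark}

We will use three elementary properties of $\Phi$:
\begin{align}
&\Phi(N,\lambda\theta)\le\lambda^2\Phi(N,\theta)\quad\text{for }\lambda\ge1,\label{Eq.Phi1}\\
&\Phi(N,\theta)\ge\tfrac13\,\theta\min\{1,\theta/N\},\label{Eq.Phi2}\\
&\theta-N\ln2\le\Phi(N,\theta)\le\min\{\theta,\theta^2/(2N)\}.\label{Eq.Phi3}
\end{align}
The first follows by integrating $\tanh(\lambda x)\le\lambda\tanh x$. The second follows from $\ln\cosh1>1/3$, by \eqref{Eq.Phi1} when $\theta\le N$ and by convexity when $\theta\ge N$. The third restates $e^x/2\le\cosh x\le\min\{e^x,e^{x^2/2}\}$. Since $N\le n$, \eqref{Eq.Phi2} also gives
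\begin{equation}\label{Eq.Phi4}
n\Phi(N,\theta)\ge\theta^2/3\quad\text{for }0\le\theta\le n.
\end{equation}

\subsection{Achievability}\label{Sec.Ach}

Put
\[
A=\sqrt n/\ell^4,\qquad u(\omega)=\ln^+\big(A|H(\omega)|\big),\qquad\Lambda=\av{u}.
\]
The proof of Theorem~\ref{Th.Main}(i) has two steps.
\begin{itemize}
\item We construct a code with about $e^{n\Lambda}$ messages. Since $n\Lambda$ may be of order $\ell^2$, a loss of $O(n)$ in the exponent is not acceptable.
\item We bound $\Lambda$ from below in terms of the length and the peak gain of the CIR.
\end{itemize}

\begin{proposition}\label{Prop.Code}
Fix $\gamma>0$. If $2\le K\le n$ and $G(\fh)\le n^\gamma$, then
\[
\ln M^*(n,\fh)\ge(1-O(1/\ell))\,n\Lambda-O(\ell).
\]
\end{proposition}

The construction uses the following estimate.

\begin{lemma}[Small Balls for a Filtered Gaussian Input]\label{Lem.Ball}
Let $K\le n$, and let $f\ge0$ be even and continuous on $[-\pi,\pi]$. Let $(X_t)$ be a centered stationary Gaussian process with $\mathbb E[X_tX_{t'}]=\av{f(\omega)e^{\im(t-t')\omega}}$, and put $\fX=(X_1,\dots,X_n)$. For all $B,r>0$ and $\fw\in\mathbb R^{\bar n}$,
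\[
\Pr(\|\fH\fX-\fw\|\le r)\le\exp\Big(Br^2-\frac n2\av{\ln(1+Bf|H|^2)}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Ball}.
\end{proof}

We also use the theorem of Mendel and Naor \cite[Th.~1.1]{MN}: \emph{if $(\mathsf S,d)$ is a finite metric space and $0<\eta<1$, there are a subset $\mathsf S'$ with $|\mathsf S'|\ge|\mathsf S|^{1-\eta}$ and an ultrametric $\rho$ on $\mathsf S'$ such that $d\le\rho\le(128/\eta)\,d$ on $\mathsf S'$.} An ultrametric is a metric with $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$.

To prove Proposition~\ref{Prop.Code} we may assume $\Lambda>0$. Set
\[
\tau=\sigma\ell,\qquad\Delta=128\ell,\qquad r_m=8\tau\Delta^2\,2^{2^m}\ \ (m\ge0),\qquad v=\frac{P^2}{4\ell},\qquad B=\frac{2A^2\Lambda}v.
\]
Then $r_0=O(\ell^3)$, and
\begin{equation}\label{Eq.Radii}
r_{m-1}^2=8\tau\Delta^2r_m,\qquad Br_0^2=O(n\Lambda/\ell).
\end{equation}
Let $L$ be the least positive integer with $2^{2^L}\ge n^{\gamma+1}$, so that $2^L=O(\ell)$.

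\textbf{Codebook Construction:}
Let $\mathsf W=\fH[-P,P]^n$ be the set of noiseless outputs. It is compact and has diameter at most $2Pn^{\gamma+1/2}$. Choose a maximal subset $\mathsf S\subseteq\mathsf W$ whose points are pairwise at distance at least $r_0$. The Mendel--Naor theorem with $\eta=1/\ell$ gives $\mathsf S'\subseteq\mathsf S$ and an ultrametric $\rho$ with
\begin{equation}\label{Eq.Ultra}
|\mathsf S'|\ge|\mathsf S|^{1-1/\ell},\qquad\|\fw-\fw'\|\le\rho(\fw,\fw')\le\Delta\|\fw-\fw'\|\quad(\fw,\fw'\in\mathsf S').
\end{equation}
For each $m$, the relation $\rho(\fw,\fw')<r_m$ is an equivalence relation on $\mathsf S'$. For $m=0$ its classes are single points. For $m=L$ there is only one class, because $r_L>2\Delta Pn^{\gamma+1/2}$ for large $n$.

For $1\le m\le L$, fix a representative of each class, and let $\fz_m(\fw)$ be the representative of the class of $\fw$. Thus $\|\fw-\fz_m(\fw)\|<r_m$. Give $\fw$ the label
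\[
\left(\left\lfloor\frac{\|\fw-\fz_m(\fw)\|^2}{\tau r_m}\right\rfloor\right)_{m=1}^L.
\]
Let $\fw_1,\dots,\fw_M$ be the points of $\mathsf S'$ that carry a most frequent label. Choose $\fc_i\in[-P,P]^n$ with $\fH\fc_i=\fw_i$.

\textbf{Rate Analysis:}
Apply Lemma~\ref{Lem.Ball} with $f=vu/\Lambda$, which is even because $\fh$ is real. Each $X_t$ has variance $v$, so
\[
\Pr(\fH\fX\notin\mathsf W)\le2ne^{-P^2/(2v)}=2/n\le1/2.
\]
We have $Bf|H|^2=2uA^2|H|^2=2ue^{2u}$, where all three terms vanish if $u=0$. Also $1+2ue^{2u}\ge e^{2u}$, since $1-e^{-2u}\le2u$. Hence $\fH\fX$ falls in any given ball of radius $r_0$ with probability at most $\exp(Br_0^2-n\Lambda)$. By maximality, the balls of radius $r_0$ about the points of $\mathsf S$ cover $\mathsf W$. Therefore
\[
|\mathsf S|\ge\tfrac12\exp(n\Lambda-Br_0^2).
\]
The $m$-th entry of a label takes at most $2r_m/\tau=16\Delta^22^{2^m}$ values. The number of labels is thus at most $(16\Delta^2)^L2^{2^{L+1}}=e^{O(\ell)}$. With \eqref{Eq.Radii} and \eqref{Eq.Ultra} we obtain
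\[
\ln M\ge(1-1/\ell)(n\Lambda-Br_0^2-\ln2)-O(\ell)\ge(1-O(1/\ell))\,n\Lambda-O(\ell).
\]

\textbf{Encoding:} Message $i$ is sent as $\fc_i$.

\textbf{Decoding:} The decoding region of message $j$ is an intersection of $L$ linear constraints,
\[
\mathsf D_j=\big\{\fy:\ (\fw_j-\fz_m(\fw_j))^\top(\fw_j-\fy)\le\tau r_m\ \text{ for }m=1,\dots,L\big\}.
\]

\textbf{Type I:}
If $j$ is sent, the left side of the $m$-th test is a centered Gaussian variable with standard deviation at most $\sigma r_m$. The type I error probability is therefore at most $LQ(\tau/\sigma)=LQ(\ell)$, which tends to zero.

\textbf{Type II:}
Suppose that $i\ne j$ is sent. Let $m$ be the least index with $\rho(\fw_i,\fw_j)<r_m$. Then $1\le m\le L$, and the two points have the same representative $\fz=\fz_m(\fw_i)=\fz_m(\fw_j)$. By the minimality of $m$, \eqref{Eq.Ultra} and \eqref{Eq.Radii},
\[
\|\fw_i-\fw_j\|^2\ge r_{m-1}^2/\Delta^2=8\tau r_m.
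\]
The labels of the two points agree, so their squared distances from $\fz$ differ by less than $\tau r_m$. Consequently
\[
2(\fw_j-\fz)^\top(\fw_j-\fw_i)=\|\fw_i-\fw_j\|^2+\|\fw_j-\fz\|^2-\|\fw_i-\fz\|^2\ge7\tau r_m.
\]
The output $\fw_i+\fZ$ can thus pass the $m$-th test of $\mathsf D_j$ only if $(\fw_j-\fz)^\top\fZ\ge2\tau r_m$. This has probability at most $Q(2\ell)$, which tends to zero. Proposition~\ref{Prop.Code} is proved.\qed

\medskip
The second step is the following inequality.

\begin{lemma}[Logarithmic Mean of a Polynomial with a Given Peak]\label{Lem.Poly}
Let $N\ge1$, and let $p$ be a complex polynomial of degree at most $N$ with $\max_{|z|=1}|p(z)|=e^\theta\ge1$. Then
\[
\av{\ln^+|p(e^{\im\omega})|}\ge\Phi(N,\theta).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.Main}(i)]
The polynomial $A\sum_kh_kz^k$ has maximum modulus $AG=e^{\theta-4\ln\ell}\ge1$ on the unit circle. Lemma~\ref{Lem.Poly} and \eqref{Eq.Phi1} give
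\[
\Lambda\ge\Phi(N,\theta-4\ln\ell)\ge\Big(1-\frac{4\ln\ell}\theta\Big)^2\Phi(N,\theta)=(1-O(\delta_n))\,\Phi(N,\theta).
\]
Since $G\le n^\gamma$, Proposition~\ref{Prop.Code} applies. By \eqref{Eq.Phi4}, its additive loss $O(\ell)$ is $O(n\Phi(N,\theta)/\ell)$.
\end{proof}

\subsection{Upper Bound (Converse Proof)}\label{Sec.Conv}

We first bound the size of any code in terms of samples of the spectrum, and then choose a CIR that makes the bound small. Let $\Omega$ be the set of the $\bar n$ integer multiples of $2\pi/\bar n$ in $(-\pi,\pi]$.

\begin{lemma}[Volume Bound]\label{Lem.Vol}
Let $0<4\epsilon\le\sqrt{2\pi}\,\sigma(1-e_1-e_2)$, and put $a_\omega=P\sqrt n\,|H(\omega)|$. Then
\[
\ln M^*(n,\fh)\le\sum_{\omega\in\Omega:\ a_\omega>\epsilon}\ln\frac{2a_\omega}\epsilon.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{App.Vol}.
\end{proof}

For $s\ge0$ and $\omega\in[-\pi,\pi]$ define
\[
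F_{N,s}(\omega)=T_N\big(\cosh s\,\cos(\omega/2)\big),\qquad g_s(\omega)=\arcosh\max\{1,\ \cosh s\,\cos(\omega/2)\}.
\]

\begin{lemma}[Dolph--Chebyshev Filter]\label{Lem.DC}
For all integers $N,\bar n\ge1$ and all $s\ge0$ the following hold.
\begin{enumerate}
\item[(a)] $e^{-\im N\omega/2}F_{N,s}(\omega)$ is the spectrum of $N+1$ non-negative taps with sum $\cosh(Ns)$. The first and last taps are positive.
\item[(b)] $-1\le F_{N,s}\le e^{Ng_s}$, and hence $|F_{N,s}|\le e^{Ng_s}$.
\item[(c)] $\av{g_s}=\ln\cosh s$, and $\sum_{\omega\in\Omega}g_s(\omega)\le\bar n\ln\cosh s+s$.
\item[(d)] $g_s$ is positive at no more than $\bar n\min\{1,s\}+1$ points of $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{App.DC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.Main}(ii)]
Put $\theta'=\theta+\ln\ell$ and $s=\theta'/N$, and take the CIR with spectrum
\[
H(\omega)=\frac{G}{\cosh\theta'}\,e^{-\im N\omega/2}F_{N,s}(\omega).
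\]
By Lemma~\ref{Lem.DC}(a), its taps are non-negative and sum to $G$, so $\|\fh\|_1=G(\fh)=G$, and $h_0h_N\ne0$.

The choice $\epsilon=2P/\ell$ is admissible in Lemma~\ref{Lem.Vol} for large $n$. Since $\cosh\theta'\ge G\sqrt n\,\ell/2$, part (b) gives $a_\omega\le\epsilon e^{Ng_s(\omega)}$. In particular, $a_\omega>\epsilon$ only where $g_s(\omega)>0$. Lemma~\ref{Lem.Vol} and parts (c) and (d) yield
\[
\ln M^*\le\sum_{\omega\in\Omega:\ g_s(\omega)>0}\big(Ng_s(\omega)+\ln2\big)\le\bar n\Phi(N,\theta')+\theta'+\bar n\min\{1,s\}+1.
\]
By \eqref{Eq.Phi2} and \eqref{Eq.Phi4}, each of the last three terms is $O(\bar n\Phi(N,\theta')/\ell)$. By \eqref{Eq.Phi1}, $\Phi(N,\theta')\le(1+O(\delta_n))\Phi(N,\theta)$.
\end{proof}

\begin{remark}
The same filter shows that Lemma~\ref{Lem.Poly} is sharp up to a shift of $\theta$ by $\ln2$. Indeed, if $e^\theta=\cosh(Ns)$, then (b) and (c) give $\av{\ln^+|F_{N,s}|}\le\Phi(N,Ns)\le\Phi(N,\theta+\ln2)$.
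\end{remark}

\begin{remark}
The proof of Lemma~\ref{Lem.Vol} uses only $\|\fc_i\|^2\le nP^2$. Hence Theorems~\ref{Th.Main}--\ref{Th.Long} also hold under this average power constraint.
\end{remark}

\subsection{Capacity and Long-Memory Regimes}\label{Sec.Cons}

\begin{proof}[Proof of Theorem~\ref{Th.Cap}]
We have $\bar n/n\to1$ and $N/\ell\to c$. Whenever $\theta_n\ge0$ and $\theta_n/\ell\to\mu$,
\begin{equation}\label{Eq.Limit}
\Phi(N,\theta_n)/\ell\to\psi_c(\mu).
\end{equation}
This holds by continuity if $0<c<\infty$, and by \eqref{Eq.Phi3} otherwise. Under \textbf{C1}, \eqref{Eq.Norms} gives $K^{-1/2}\le G(\fh)\le1$. In particular, $\ln G(\fh)=o(\ell)$ if $c<\infty$.

\emph{Bounds under} \textbf{C1}. Lemma~\ref{Lem.Vol} with a constant $\epsilon$ gives $\ln M^*\le\bar n(\ell/2+O(1))$, so $\CI\le1/2$. If $c<\infty$, Theorem~\ref{Th.Main}(i) and \eqref{Eq.Limit} give $\CI\ge\psi_c(1/2)$. If $c=\infty$, this inequality is trivial.

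\emph{Lower bound under} \textbf{C2($\mu$)}. The polynomial $p(z)=\beta^{-1}n^\mu\sum_kh_kz^k$ has modulus at least one on the unit circle, so $\ln|p|=\ln^+|p|$ there. If $c<\infty$, Lemma~\ref{Lem.Poly} and \eqref{Eq.Limit} give $\av{\ln|p|}\ge(\psi_c(\mu)-o(1))\ell$. If $c=\infty$, this is again trivial. Hence
\[
\Lambda\ge\av{\ln(A|H|)}=\ln(A\beta)-\mu\ell+\av{\ln|p|}\ge\big(\tfrac12-\mu+\psi_c(\mu)-o(1)\big)\ell,
\]
and Proposition~\ref{Prop.Code} gives $\CI\ge\frac12-\mu+\psi_c(\mu)$.

\emph{Examples.} If $c=0$, all these bounds equal $1/2$, and $\fh=(1,0,\dots,0)$ satisfies both conditions. Let $c>0$. Put $N'=2\lfloor N/2\rfloor$ and $s=\mu\ell/N'$, and take
\[
H(\omega)=e^{-\im N'\omega/2}\,\frac{F_{N',s}(\omega)+2}{\cosh(\mu\ell)+2}.
\]
Since $N'$ is even, the added constant only increases the middle tap. The taps are non-negative and sum to one. We append a zero tap if $N$ is odd. By Lemma~\ref{Lem.DC}(b),
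\[
\tfrac13n^{-\mu}\le|H(\omega)|\le6n^{-\mu}e^{N'g_s(\omega)}.
\]
Thus \textbf{C1} and \textbf{C2($\mu$)} hold. As $\mu\le1/2$, Lemma~\ref{Lem.Vol} with a constant $\epsilon$ and Lemma~\ref{Lem.DC}(c) give
\[
\ln M^*\le\bar n\big((\tfrac12-\mu)\ell+\Phi(N',\mu\ell)+O(1)\big)+\mu\ell.
\]
The limit \eqref{Eq.Limit} also holds with $N'$ in place of $N$, so this sequence has capacity exactly $\frac12-\mu+\psi_c(\mu)$. This proves (ii). The value is continuous in $\mu$, and it equals $1/2$ at $\mu=0$ and $\psi_c(1/2)$ at $\mu=1/2$. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.Long}]
Let $G_0=1$ for the normalization $\|\fh\|_1=1$, and $G_0=\sqrt K$ for the normalization $\|\fh\|=1$. Then $\theta_0=\ln(G_0\sqrt n)$ is asymptotic to $\ell/2$ and to $(1+\kappa)\ell/2$, respectively. Since $\theta_0/N\to0$, we have $n\Phi(N,\theta_0)\sim n\theta_0^2/(2K)$, which is the claimed value in both cases.

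For the upper bounds, take the CIR of Theorem~\ref{Th.Main}(ii) with $G=G_0$. In the first case it is already normalized. In the second it has $\|\fh\|\ge1$ by \eqref{Eq.Norms}. Dividing it by $\|\fh\|$ is equivalent to decreasing $P$, and cannot increase $M^*$.

For the lower bounds, let $\fh$ be normalized and put $G=G(\fh)$. In both cases \eqref{Eq.Norms} gives $G\le G_0$ and $\|\fh\|^2\ge G_0^2/K$. If $G\ge G_0/\ell^2$, then $\ln(G\sqrt n)=\theta_0-O(\ln\ell)$, and Theorem~\ref{Th.Main}(i) gives the claim.

Suppose that $G<G_0/\ell^2$. We have $|H|^2\le e^2/A^2$ where $u\le1$, and $|H|^2\le G^2u$ elsewhere. By Parseval's identity,
\[
G_0^2/K\le\av{|H|^2}\le e^2/A^2+G^2\Lambda.
\]
Since $\kappa<1$, we have $e^2/A^2\le1/(2K)$ for large $n$. Hence $\Lambda\ge G_0^2/(2KG^2)\ge\ell^4/(2K)$. Proposition~\ref{Prop.Code} now gives $\ln M^*\ge(\frac12-o(1))\,n\ell^4/K$, which exceeds the claimed value.
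\end{proof}

\section{Conclusions and Outlook}

For known ISI of sub-linear length and unit peak gain, the worst-case value of $\ln M^*$ is asymptotic to $n\Phi(K-1,\frac12\ln n)$. This settles how far the spectral assumption of \cite{SD} can be relaxed for CIRs of unit absolute sum with $K\le n^\kappa$, $\kappa<1$. It can be dropped without loss of capacity for sub-logarithmic memory, dropping it has an explicit cost for logarithmic memory, and beyond that no positive capacity can be guaranteed without a further condition. The worst CIR has non-negative taps, and its spectrum stays below $n^{-1/2}$ outside a single band.

When $K$ is proportional to $n$, the two bounds of Theorem~\ref{Th.Main} differ by the factor $\bar n/n\le2$, and we have not determined the constant. Our codes are not explicit, and the bounds are not tuned for moderate $n$. It is also natural to ask whether Theorem~\ref{Th.Cap}(i) persists when $K$ counts only the non-zero taps of a longer, sparse CIR.

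\appendices

\section{Proof of Lemma~\ref{Lem.Ball}; Small Balls for a Filtered Gaussian Input}\label{App.Ball}

Let $\boldsymbol\Sigma$ be the covariance matrix of $\fH\fX$. For a scalar $W\sim\mathcal N(0,\lambda)$ and any $w\in\mathbb R$,
\[
\mathbb E\,e^{-B(W-w)^2}=(1+2B\lambda)^{-1/2}e^{-Bw^2/(1+2B\lambda)}\le(1+2B\lambda)^{-1/2}.
\]
Diagonalizing $\boldsymbol\Sigma$ and applying Markov's inequality gives
\[
\Pr(\|\fH\fX-\fw\|\le r)\le e^{Br^2}\det(\fI+2B\boldsymbol\Sigma)^{-1/2}.
\]
With $\chi=1+Bf|H|^2$, it remains to prove that
\begin{equation}\label{Eq.Det}
\ln\det(\fI+2B\boldsymbol\Sigma)\ge n\av{\ln\chi}.
\end{equation}
To avoid edge effects, we compare one block with a long run of blocks.

Cut $X_1,\dots,X_{bn}$ into $b$ consecutive blocks of length $n$, apply $\fH$ to each block, and stack the results in a vector $\mathbf W\in\mathbb R^{b\bar n}$. By stationarity, all $b$ diagonal blocks of its covariance matrix $\boldsymbol\Gamma$ equal $\boldsymbol\Sigma$. Let $\mathbf V$ have the entries $V_t=\sum_kh_kX_{t-k}$ for $K\le t\le bn$.

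The vector $\mathbf V$ is obtained by adding the overlapping outputs of the blocks. Since $\bar n<2n$, each $V_t$ is a sum of at most two entries of $\mathbf W$, and each entry of $\mathbf W$ is used at most once. Thus $\mathbf V=\mathbf J\mathbf W$ with $\mathbf J^\top\mathbf J\preceq2\fI$. The matrix $\mathbf T=\fI+B\,\mathrm{Cov}(\mathbf V)$ therefore satisfies
\begin{equation}\label{Eq.Fischer}
\det\mathbf T=\det\big(\fI+B\boldsymbol\Gamma^{1/2}\mathbf J^\top\mathbf J\boldsymbol\Gamma^{1/2}\big)\le\det(\fI+2B\boldsymbol\Gamma)\le\det(\fI+2B\boldsymbol\Sigma)^b.
\end{equation}
The last step is Fischer's inequality \cite{HJ}: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.

On the other hand, $\mathbf T$ is the Toeplitz matrix of order $bn-N$ with symbol $\chi$. We recall the proof of Szeg\H{o}'s lower bound for its determinant \cite{GS}. Take an orthonormal basis of eigenvectors, with eigenvalues $\lambda_k$ and discrete-time Fourier transforms $q_k(\omega)$. Then
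\[
\lambda_k=\av{\chi|q_k|^2},\qquad\av{|q_k|^2}=1,\qquad\sum_k|q_k(\omega)|^2=bn-N.
\]
Jensen's inequality gives $\ln\lambda_k\ge\av{|q_k|^2\ln\chi}$. Summing over $k$ yields $\ln\det\mathbf T\ge(bn-N)\av{\ln\chi}$. Combine this with \eqref{Eq.Fischer}, divide by $b$ and let $b\to\infty$ to obtain \eqref{Eq.Det}.\qed

\section{Proof of Lemma~\ref{Lem.Poly}; Logarithmic Mean of a Polynomial with a Given Peak}\label{App.Poly}

We map the circle to the real line and write the image of the uniform measure as a mixture of arcsine laws. For $b>0$ and $w\in\mathbb C$ let
\[
U_b(w)=\frac1{2\pi}\int_{-\pi}^\pi\ln|b\cos\varphi-w|\,d\varphi.
\]
With $\zeta=e^{\im\varphi}$ we have $|b\cos\varphi-w|=\frac b2|\zeta^2-(2w/b)\zeta+1|$. The roots of this quadratic have product one. By Jensen's formula, $U_b(w)=\ln(b/2)+\ln|\zeta_w|$, where $\zeta_w$ is a root of modulus at least one. Consequently
\begin{align}
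U_b(w)&\ge\ln(b/2)&&(w\in\mathbb C),\label{Eq.U1}\\
U_b(\im)&=\ln(b/2)+\arsinh(1/b),\label{Eq.U2}\\
U_b(w)&=\ln(b/2)+\arcosh\max\{1,|w|/b\}&&(w\in\mathbb R).\label{Eq.U3}
\end{align}

After a rotation we may assume that $|p(1)|=e^\theta$. For real $y$ put
\[
q(y)=(y-\im)^Np\Big(\frac{y+\im}{y-\im}\Big),\qquad
V(y)=\ln\Big|p\Big(\frac{y+\im}{y-\im}\Big)\Big|=\ln|q(y)|-N\ln|y-\im|.
\]
Then $q$ is a polynomial of degree $N$ with leading coefficient $p(1)$. Take $b=1/\sinh s$, apply \eqref{Eq.U1} to each root of $q$, and subtract $N$ times \eqref{Eq.U2}. This gives
\begin{equation}\label{Eq.Arc}
\frac1{2\pi}\int_{-\pi}^\pi V\Big(\frac{\cos\varphi}{\sinh s}\Big)d\varphi\ge\theta-Ns\qquad(s>0).
\end{equation}

Now let $\varphi$ be uniform on $[-\pi,\pi]$, and let $S>0$ be independent of it with $\Pr(S\le s)=\tanh s$. Then $\Pr(1/\sinh S>b)=(1+b^2)^{-1/2}$. The planar vector $(\cos\varphi,\sin\varphi)/\sinh S$ therefore has the density $(2\pi)^{-1}(1+y_1^2+y_2^2)^{-3/2}$. Integrating over $y_2$ shows that $\cos\varphi/\sinh S$ has the Cauchy density $1/(\pi(1+y^2))$.

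For uniform $\omega$, the variable $y=\cot(\omega/2)$ has the same density, and $(y+\im)/(y-\im)=e^{\im\omega}$. Conditioning on $S$ and using \eqref{Eq.Arc}, we conclude that
\begin{align*}
\av{\ln^+|p(e^{\im\omega})|}=\mathbb E\max\Big\{0,V\Big(\frac{\cos\varphi}{\sinh S}\Big)\Big\}
&\ge\int_0^{\theta/N}\frac{\theta-Ns}{\cosh^2s}\,ds\\
&=N\int_0^{\theta/N}\tanh s\,ds=\Phi(N,\theta).
\end{align*}
This proves the lemma.\qed

\section{Proof of Lemma~\ref{Lem.Vol}; Volume Bound}\label{App.Vol}

Consider a code, and put $\fw_i=\fH\fc_i$. For $i\ne j$, the probabilities of $\mathsf D_i$ under messages $i$ and $j$ differ by at least $1-e_1-e_2$. The total variation distance between the two output laws is
\[
1-2Q\Big(\frac{\|\fw_i-\fw_j\|}{2\sigma}\Big)\le\frac{\|\fw_i-\fw_j\|}{\sqrt{2\pi}\,\sigma}.
\]
Hence $\|\fw_i-\fw_j\|\ge4\epsilon$.

The matrix $\fH$ consists of the first $n$ columns of the real circulant matrix of order $\bar n$ with first column $(h_0,\dots,h_N,0,\dots,0)$. The singular values of this circulant are $|H(\omega)|$, $\omega\in\Omega$. Since $\|\fc_i\|\le P\sqrt n$, there is an orthonormal basis of $\mathbb R^{\bar n}$, indexed by $\Omega$, in which every $\fw_i$ has coordinates $(a_\omega\xi_\omega)_{\omega\in\Omega}$ with $\sum_\omega\xi_\omega^2\le1$.

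Let $\Omega'=\{\omega\in\Omega:a_\omega>\epsilon\}$. The part of $\fw_i$ outside $\Omega'$ has norm at most $\epsilon$. The projections of the $\fw_i$ onto the coordinates in $\Omega'$ are therefore at least $2\epsilon$ apart. If $\Omega'$ is empty, this forces $M=1$. Otherwise the projections lie in the ellipsoid $\mathsf E$ with semi-axes $a_\omega$, $\omega\in\Omega'$, and $\mathsf E$ contains the ball of radius $\epsilon$ about the origin. The open balls of radius $\epsilon$ about the projections are thus disjoint subsets of $2\mathsf E$. Comparing volumes gives $M\le\prod_{\omega\in\Omega'}(2a_\omega/\epsilon)$.\qed

\section{Proof of Lemma~\ref{Lem.DC}; Dolph--Chebyshev Filter}\label{App.DC}

(a) The non-negativity of these taps is known. A short proof uses the transfer matrix of the Ising chain. With $\zeta=e^{\im\omega/2}$, the matrix
\[
\mathbf M=\begin{pmatrix}\zeta\cosh s&\zeta^{-1}\sinh s\\ \zeta\sinh s&\zeta^{-1}\cosh s\end{pmatrix}
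\]
has determinant one and trace $2\cosh s\cos(\omega/2)$. Hence $\operatorname{tr}\mathbf M^N=2F_{N,s}(\omega)$. Expanding the trace gives a combination of $\zeta^N,\zeta^{N-2},\dots,\zeta^{-N}$ with non-negative coefficients, and the two extreme coefficients equal $\cosh^Ns$. After multiplication by $\zeta^{-N}/2$, these coefficients are the taps. Their sum is $F_{N,s}(0)=\cosh(Ns)$.

(b) The argument $x=\cosh s\cos(\omega/2)$ is non-negative. If $x\le1$, then $|T_N(x)|\le1$ and $g_s=0$. If $x>1$, then $T_N(x)=\cosh(Ng_s)\in[1,e^{Ng_s}]$.

(c) For $\omega$ uniform on $[-\pi,\pi]$, the variables $\cos(\omega/2)$ and $|\cos\omega|$ have the same law. By \eqref{Eq.U3}, Fubini's theorem, and \eqref{Eq.U3} again,
\[
\av{g_s}=\ln2+\av{U_1(\cosh s\cos\omega)}=\ln2+\av{U_{\cosh s}(\cos\omega)}=\ln\cosh s.
\]
The function $g_s$ is even and non-increasing on $[0,\pi]$, and $g_s(0)=s$. At a non-zero point of $\Omega$, its value is at most its mean over the adjacent interval of length $2\pi/\bar n$ on the side of the origin. These intervals do not overlap, so $\sum_{\omega\in\Omega}g_s(\omega)\le s+\bar n\av{g_s}$.

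(d) We have $g_s(\omega)>0$ exactly when $|\omega|<2\arctan(\sinh s)$, and $\arctan(\sinh s)\le s$. At most $1+2s\bar n/\pi$ points of $\Omega$ satisfy $|\omega|<2s$, and $\Omega$ has $\bar n$ points in all.\qed

\end{document}
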